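# Learning Hubs Without Learning Their Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the hub graphical lasso (HGL) when the edges of a hub are too weak to be detected one at a time, and ask which nodes it declares to be hubs. With $p$ variables and $\sqrt{p\log p}\lesssim n\ll p$ observations, the estimated hub component tends to zero. We show that its rescaled column norms nonetheless solve an explicit non-negative lasso problem, up to a vanishing perturbation. The Gram matrix of this problem is a mixture of even element-wise powers of the background correlation matrix. This yields matching necessary and sufficient conditions for hub selection. For randomly placed hubs with random edge signs, HGL finds the hubs at the smallest sample size at which any method can, including the leading constant. In contrast, when two hubs act alike, HGL can select a node of degree two in place of both. We give a correction that removes this error.

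## 1. Introduction

A Gaussian graphical model describes the conditional dependence among $p$ variables through the non-zero elements of a precision matrix $\Theta$. Many networks contain a few *hubs*, each adjacent to a large share of the other nodes. To learn such networks, Tan et al. (2014) proposed the *hub graphical lasso* (HGL). It writes $\Theta=Z+V+V^T$, encourages $Z$ to be sparse, and encourages most columns of $V$ to vanish. The remaining columns are reported as hubs.

The edges of a hub are typically weak. If $\Theta$ has unit diagonal, then positive definiteness gives $\sum_{k\ne j}\Theta_{kj}^2<\|\Theta_{-j,-j}\|$. So when the rest of the network is well-conditioned, a node with order $p$ edges has typical partial correlation $O(p^{-1/2})$. No such edge can be detected from $n\ll p$ observations, which is the setting for which HGL is intended. *What does a non-zero column of $V$ mean when none of its edges can be seen?*

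In this paper, we answer this question, assuming that the sparse part of the network satisfies the usual conditions for the graphical lasso.

1. The column norms of the estimate $\hat V$ solve a *non-negative lasso* problem with an explicit Gram matrix (Theorem 1). This determines which nodes are selected.
2. If the hubs have nearly orthogonal effects, then these norms estimate the strengths of the hubs. If not, HGL can select a *false hub* ahead of every true one (Section 4).
3. For random hubs, HGL succeeds above an explicit sample size of order $\sqrt{p\log p}$, and *every* method fails below it (Theorem 2).

In related work, Tan et al. (2014) left the theory of hub recovery open, and we know of no later selection guarantee for HGL. McGillivray et al. (2020) analyzed a weighted graphical lasso for networks with hubs, assuming $p\log p=o(n)$ and edge weights bounded away from zero. Hero and Rajaratnam (2012) screened for hubs by counting large sample partial correlations. Other authors have sought hubs without estimating their edges: Tandon and Ravikumar (2014) for Ising models, and Sánchez Gómez et al. (2025) for Gaussian models. The latter guarantees require the weighted degree of a hub to exceed that of the other nodes by a diverging factor. In our setting it may even be smaller. For a directly observed random graph, Narang et al. (2026) found the sharp threshold for detecting a planted star, whose center can be recovered when most of its leaves cannot.

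Several of our ingredients have precedents. The group lasso is known to pool many weak coordinates in multi-task regression (Lounici et al., 2009; Kolar et al., 2011). Non-negative lasso problems with an element-wise squared Gram matrix have been proposed as estimators in their own right (Balasubramanian et al., 2013; Pal and Vaidyanathan, 2015). Here such a problem emerges as the limit of a penalized likelihood. Our proof extends the primal-dual witness and fixed-point argument of Ravikumar et al. (2011).

We describe the setting in Section 2 and the limit of HGL in Section 3. Sections 4 and 5 treat fixed and random hubs, respectively. Section 6 contains a discussion, and the proofs are in the appendices.

## 2. The General Formulation

For a matrix $A$, let $A_j$ be its $j$th column, $\|A\|$ its operator norm, and $\|A\|_F$ its Frobenius norm. Let $\|A\|_1$ and $\|A\|_\infty$ be the sum and the maximum of its absolute elements. Also, $\|A\|_{\rm row}$ is the largest absolute row sum, and $\|A\|_{\rm col}=\max_j\|A_j\|$ is the largest Euclidean norm of a column. The element-wise product is denoted by $\circ$. Limits are taken as $p\to\infty$, and *with high probability* means with probability tending to one.

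### 2.1 The Estimator

Let $X$ be an $n\times p$ matrix with i.i.d. $N(0,\Sigma)$ rows. As in the simulations of Tan et al. (2014), the variables are standardized: $\bar X_j=X_j/\|X_j\|$ and $S=\bar X^T\bar X$. We may therefore take $\Sigma$ to have unit diagonal. HGL solves

$$
\begin{aligned}
\underset{Z,V}{\text{minimize}}\quad&-\log\det\Theta+\operatorname{trace}(S\Theta)+\lambda_1\|Z-\operatorname{diag}(Z)\|_1+\lambda_2\|V\|_1+\lambda_3\sum_{j}\|V_j\|\\
\text{subject to}\quad&\Theta=Z+V+V^T\succ0,\quad Z=Z^T,\quad \operatorname{diag}(V)=0.
\end{aligned}\tag{1}
$$

Here the unpenalized diagonal of $V$ has been absorbed into $Z$. The set of estimated hubs is $\hat{\mathcal H}=\{j:\hat V_j\ne0\}$.

### 2.2 Assumptions

We write $\Sigma=\Sigma_0+D$, where $\Sigma_0=(\sigma_{ij})$ is the correlation matrix of a sparse *background* network and $D$ is the dependence due to hubs. Fix constants $M\ge1$ and $\alpha>0$.

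**Assumption 1.** The matrix $\Theta_0=\Sigma_0^{-1}$ is supported on a symmetric set $\mathcal E$ with at most $M$ elements per row. With $\Gamma=\Sigma_0\otimes\Sigma_0$,

$$
\max\left\{\|\Sigma_0\|_{\rm row},\ \|\Theta_0\|_{\rm row},\ \|(\Gamma_{\mathcal E\mathcal E})^{-1}\|_{\rm row}\right\}\le M,\qquad \|\Gamma_{\mathcal E^c\mathcal E}(\Gamma_{\mathcal E\mathcal E})^{-1}\|_{\rm row}\le1-\alpha .
$$

**Assumption 2.** $\|D\|\le M$ and $\sqrt n\,\|D\|_\infty\to0$.

**Assumption 3.** With $s=3+\|D\|_F^2$, we have $n\ge\sqrt{p\log p}/M$, $\ \sqrt p\log s=o(n)$, and $ns=o(p)$.

Assumption 1 is the irrepresentability condition of Ravikumar et al. (2011), imposed on the background alone. It holds for bounded-degree graphs with small enough edge weights. It also holds for every well-conditioned block diagonal $\Sigma_0$ with bounded blocks, taking $\mathcal E$ to be the union of the blocks. Assumption 2 says that no element of $D$ is detectable. The quantity $s$ plays the role of the number of hubs, and it may grow.

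Let $\psi(x)=\operatorname{sign}(x)(|x|-\tau)_+$, applied element-wise, where $\tau\ge0$ is fixed. Let $\xi$ be standard normal, and let $r$ be $\sqrt n$ times a coordinate of a uniformly distributed unit vector in $\mathbb R^n$. Put $\gamma=\mathbb P(|\xi|>\tau)$ and $m=(p-1)\,\mathbb E\psi(r)^2/n$. We take

$$
\sqrt{\frac{\log p}{n}}+\frac np\ \ll\ \lambda_1\ \ll\ 1,\qquad \lambda_2=\frac{2\tau}{\sqrt n},\qquad \lambda_3=2\sqrt{m+\gamma t},\tag{2}
$$

and follow the solution as $t$ varies. When $\tau=0$, we have $\gamma=1$ and $m=(p-1)/n$.

## 3. The Limit of the Hub Graphical Lasso

Throughout this section, Assumptions 1–3 and (2) are in force, and $\epsilon>0$ is fixed.

### 3.1 Formulation and Main Result

Let $K(\rho)=\mathbb E\psi(\xi)\psi(\xi')$, where $(\xi,\xi')$ is standard bivariate normal with correlation $\rho$. Define

$$
\Phi(\rho)=\sum_{k,l}\sigma_{kl}K(\rho\sigma_{kl}),\qquad Q_{ij}=\frac{\sigma_{ij}\Phi(\sigma_{ij})}{\Phi(1)},\qquad \kappa_i=\|D_i\|^2 .
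$$

**Lemma 1.** *We have $Q=\sum_{k\ge1}w_k\Sigma_0^{\circ 2k}$, with non-negative weights that sum to one. If $\tau=0$, then $Q=\Sigma_0\circ\Sigma_0$. If $\tau>0$, then $w_2$ is bounded away from zero. In both cases, $Q_{ii}=1$, $\ 0\le Q_{ij}\le\sigma_{ij}^2$, $\ Q\succeq I/M$, and $\Phi(1)\asymp p$.*

Hence the non-negative lasso problem

$$
\eta(\kappa,t)=\underset{\eta\ge0}{\arg\min}\ \left\{\tfrac12\eta^TQ\eta-\kappa^T\eta+t\|\eta\|_1\right\}\tag{3}
$$

has a unique solution. We compare it with the *hub scores*

$$
\hat\eta_j=\frac{4\Phi(1)}{\gamma n\lambda_3}\,\|\hat V_j\| .
$$

The noise level of the problem is

$$
t_0=\frac{2\|\Sigma_0\|_F\sqrt{\log p}}{n}\quad\text{if }\tau=0,\qquad t_0=\frac{C_0\sqrt{p\log p}}{n}\quad\text{if }\tau>0,
$$

where $C_0$ is a sufficiently large constant depending only on $M$ and $\tau$.

**Theorem 1.** *There is a sequence $\delta_p\to0$ such that, with high probability, the following hold for all $t\ge t_0+\epsilon$ simultaneously.*

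*(a) The solution $(\hat Z,\hat V)$ of (1) is unique. The matrix $\hat Z$ is supported on $\mathcal E$, and $\|\hat Z-\Theta_0\|_\infty\le2M\lambda_1$. Also, $\|\hat V\|_F\le\delta_p$.*

*(b) $\hat\eta=\eta(\tilde\kappa,t)$ for some $\tilde\kappa=\tilde\kappa(t)$ with $\|\tilde\kappa-\kappa\|_\infty\le\delta_p$.*

By (a), $\hat V$ does not estimate the hub edges at all. By (b), its column norms still carry precise information about $D$.

The form of $Q$ has a simple explanation when $\tau=0$. A selected column $\hat V_j$ is close to a small multiple of the sampling noise in $S_j$. It changes the residual at node $i$ in proportion to $\sigma_{ij}$. Since the noise in $S_i$ has correlation about $\sigma_{ij}$ with the noise in $S_j$, the squared norm of that residual falls in proportion to $\sigma_{ij}^2$.

### 3.2 Conditions for HGL to Select a Given Set

For a non-random, non-empty set $\mathcal H$, let

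$$
\bar\eta=(Q_{\mathcal H\mathcal H})^{-1}(\kappa_{\mathcal H}-t\mathbf 1),\qquad \mu(t)=\min\Big\{\min_{j\in\mathcal H}\bar\eta_j,\ \min_{i\notin\mathcal H}\big(t+Q_{i\mathcal H}\bar\eta-\kappa_i\big)\Big\}.
$$

**Corollary 1.** *Suppose that $\|(Q_{\mathcal H\mathcal H})^{-1}\|_{\rm row}$ is bounded, as it is whenever $|\mathcal H|$ is bounded. With high probability, for all $t\ge t_0+\epsilon$, we have $\hat{\mathcal H}=\mathcal H$ if $\mu(t)\ge\epsilon$, and $\hat{\mathcal H}\ne\mathcal H$ if $\mu(t)\le-\epsilon$.*

### 3.3 Tuning Parameter Selection

Take $\tau=0$. Since $\kappa_i\le M^2$, the hubs enter the model while $\lambda_3$ is within $O(\sqrt{n/p})$ of $2\sqrt{p/n}$. A coarse grid for $\lambda_3$ can miss this window, so it is better to place the grid on $t$.

Both $t_0$ and the hub scores involve $\Sigma_0$ only through $\|\Sigma_0\|_F$. By Theorem 1(a), $\|\hat Z^{-1}\|_F$ estimates this quantity with relative error $O(\lambda_1)$. Because the theorem is uniform in $t$, it covers data-dependent choices of $t$.

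## 4. Networks With Hub Nodes

### 4.1 Formulation

Let $\mathcal H$ be a set of $h$ hubs, with $h$ fixed, and let $\mathcal N$ be its complement. Each observation is distributed as

$$
x=y+Uy,\qquad y\sim N(0,\Sigma_0),\tag{4}
$$

where $U$ is supported on $\mathcal N\times\mathcal H$. Since $U^2=0$, the precision matrix of $x$ is $(I-U)^T\Theta_0(I-U)$. It agrees with $\Theta_0$ on $\mathcal N\times\mathcal N$. On $\mathcal N\times\mathcal H$, it adds the hub edges

$$
B=-(\Theta_0)_{\mathcal N\mathcal N}\,U_{\mathcal N\mathcal H}.\tag{5}
$$

Any matrix $B$ can be obtained in this way. The hubs may also have strong background edges, to each other or to non-hubs.

We call $\Omega=U^TU$ the *overlap matrix*, and $g_j=\Omega_{jj}$ the *strength* of node $j$, which is zero for a non-hub. In this section, we keep Assumption 1 and (2), and suppose that

$$
\|U\|_F=O(1),\qquad \sqrt n\,\|U\|_\infty\to0,\qquad \sqrt{p\log p}\lesssim n\ll p .
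$$

**Lemma 2.** *For the correlation matrix of $x$, Assumptions 2 and 3 hold for some $M$, and $\|D-U\Sigma_0\|_{\rm col}\to0$. In particular, $\kappa_i=(\Sigma_0\Omega\Sigma_0)_{ii}+o(1)$ uniformly in $i$.*

### 4.2 Some Properties of HGL

By Lemma 2, a non-hub that is correlated with a hub inherits part of its signal. If $\Omega$ is diagonal, then $\kappa=(\Sigma_0\circ\Sigma_0)g+o(1)$. The matrix that spreads the signal is then exactly the Gram matrix of (3) at $\tau=0$, and so HGL undoes the spreading.

**Corollary 2.** *Suppose that $\tau=0$ and the off-diagonal elements of $\Omega$ tend to zero. With high probability, $\|\hat\eta-g\|\le2M\sqrt h\,t$ for all $t\ge t_0+\epsilon$.*

When $n\gg\sqrt{p\log p}$, we may take $t$ to be any small constant. Thresholding $\hat\eta$ then recovers hubs of non-vanishing strength, wherever they lie in the background.

Next, suppose that $\tau=0$ and $(\Sigma_0)_{\mathcal H\mathcal H}\to I$, with $\Omega$ arbitrary. For bounded $t$, substitution gives

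$$
\mu(t)=\min\bigg\{\min_{j\in\mathcal H}g_j-t,\ \min_{i\notin\mathcal H}\Big[t\Big(1-\sum_{j\in\mathcal H}\sigma_{ij}^2\Big)-\sum_{j\ne j'}\sigma_{ij}\sigma_{ij'}\Omega_{jj'}\Big]\bigg\}+o(1).\tag{6}
$$

The coefficient of $t$ in square brackets is $\operatorname{Var}(y_i\mid y_{\mathcal H})+o(1)\ge1/M-o(1)$. So for $t$ between the noise level and the smallest hub strength, only overlap between hubs can prevent exact selection.

The penalty $\lambda_2$ disturbs this cancellation. With a single hub $j$, the term of $\mu(t)$ for node $i$ is

$$
t(1-Q_{ij})-g_j(\sigma_{ij}^2-Q_{ij})+o(1),
$$

and Lemma 1 gives $\sigma_{ij}^2-Q_{ij}\ge w_2\sigma_{ij}^2(1-\sigma_{ij}^2)$. Suppose that $n\gg\sqrt{p\log p}$, and that $g_j$ and $\max_{i\ne j}|\sigma_{ij}|$ are bounded away from zero. Then exact selection holds at all small fixed $t>0$ if $\tau=0$, and fails at all small fixed $t>0$ if $\tau>0$.

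### 4.3 False Hubs

Fix $\rho\in(1/2,1/\sqrt2)$. Let $\sigma_{13}=\sigma_{23}=\rho$, with all other pairs uncorrelated in the background. Let $\mathcal H=\{1,2\}$, with $U_{k1}=U_{k2}=(p-3)^{-1/2}$ for $k\ge4$ and $U_{31}=U_{32}=0$. Then nodes 1 and 2 are adjacent to all of $3,\dots,p$, whereas node 3 has degree two.

**Proposition 1.** *In this example, for any fixed $\tau\ge0$, the following holds with high probability for all $t\ge t_0+\epsilon$. The set $\hat{\mathcal H}$ is empty or contains node 3. If also $1+\epsilon\le t\le4\rho^2-\epsilon$, then $\hat{\mathcal H}=\{3\}$.*

The data do identify the true hubs, and the sparse part of the HGL solution can be used to find them. The correction below centers sums of squared correlations, in the manner of Schott (2005).

**Proposition 2.** *In the setting of Section 4.1, suppose that $n\gg\sqrt{p\log p}$. For $\hat Z$ as in Theorem 1, let*

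$$
\hat g_i=\hat Z_i^T\Big(S^2-\frac pnS\Big)\hat Z_i-1 .
$$

*Then $\|\hat g-g\|_\infty\to0$ in probability, for every overlap matrix $\Omega$.*

## 5. Networks With Random Hubs

In the simulations of Tan et al. (2014), hubs are placed at random and their edges have random signs. We now show that HGL is optimal for hubs of this kind.

Fix $h\ge1$ and $\beta>0$, and let $\Sigma_0$ satisfy Assumption 1. Draw $\mathcal H$ uniformly among sets of size $h$. In (4)–(5), let the elements of $B$ be i.i.d. and symmetric about zero, with

$$
\operatorname{Var}(B_{kj})=\beta/p,\qquad |B_{kj}|\le b,\qquad b^2\sqrt p\,\log p\to0 .
$$

This covers hubs of any expected degree $d\gg\sqrt p\log p$ with weights of order $d^{-1/2}$. Define

$$
n^*=\frac{2p\sqrt{\log p}}{\beta\,\|\Sigma_0\|_F}\asymp\sqrt{p\log p},\qquad g^*=\frac{\beta\|\Sigma_0\|_F^2}{p}.
$$

For $\tau=0$, we have $t_0=g^*n^*/n$.

**Theorem 2.** *Fix $\delta\in(0,1)$.*

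*(a) Suppose that $n\ge(1+\delta)n^*$ and $nb^2\to0$, and apply HGL with (2) and $\tau=0$. For every small enough $\epsilon>0$, with high probability $\hat{\mathcal H}=\mathcal H$ for all $t$ in the non-empty interval $[t_0+\epsilon,\ g^*-\epsilon]$.*

*(b) Suppose that $n\le(1-\delta)n^*$. Then $\mathbb P(\tilde{\mathcal H}=\mathcal H)\to0$ for every estimator $\tilde{\mathcal H}$, even one that knows $\Sigma_0$, $h$, and the distribution of $B$.*

*(c) Given $\mathcal H$ and the rest of $B$, changing one element of $B$ within $[-b,b]$ changes the distribution of the data by at most $b\sqrt n$ in total variation.*

By (c), no test for an individual edge of $B$ has non-trivial limiting power anywhere in the range covered by (a). For hubs of degree proportional to $p$, detecting one such edge takes at least order $p$ observations. HGL finds all of the hubs with order $\sqrt{p\log p}$.

## 6. Discussion

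We have shown that, in high dimensions, HGL selects hubs by solving a non-negative lasso problem on the total weak dependence at each node. This is optimal for random hubs, and it can mislead when hubs have similar effects. The second case may matter in gene regulation, where several regulators can act on the same targets.

Our results do not describe the solution for $t\le t_0$, and the constant in $t_0$ is sharp only for $\lambda_2=0$. They also do not cover the numerical designs of Tan et al. (2014), in which $n$ is comparable to $p$ and the background degree is proportional to $p$. It would be interesting to find the limit of HGL in that regime. Another open case is that of hubs with degree below $\sqrt p$, for which we expect a positive $\lambda_2$ to help.

## Appendix A: Properties of the Empirical Correlation Matrix

In the appendices, $C$ denotes a constant that may change from line to line, and all $o(\cdot)$ and $O(\cdot)$ terms are uniform in the node indices. By Assumption 1, the eigenvalues of $\Sigma_0$ lie in $[1/M,M]$, and $p\le\|\Sigma_0\|_F^2\le Mp$. We use five standard facts.

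**(F1)** If $A$ is symmetric and $R$ is a correlation matrix, then the eigenvalues of $A\circ R$ lie between the extreme eigenvalues of $A$. This follows from the Schur product theorem.

**(F2)** If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}F\le L^2$, and $|F-\mathbb EF|\le L\sqrt{2z}$ with probability at least $1-2e^{-z}$ (Boucheron et al., 2013). On this event, if $F\ge0$ and $z\ge1$, then $|F^2-\mathbb EF^2|\le C(L\sqrt{z\,\mathbb EF^2}+L^2z)$.

**(F3)** If $v\sim N(0,A)$, then $\|v\|^2\le\operatorname{trace}(A)+2\|A\|_F\sqrt z+2\|A\|z$ with probability at least $1-e^{-z}$ (Laurent and Massart, 2000, Lemma 1).

**(F4)** Let $u_k$ be jointly Gaussian, each standard in $\mathbb R^n$, with $\operatorname{Cov}(u_k,u_l)=R_{kl}I$. Then $\operatorname{Var}\sum_kf_k(u_k)\le\|R\|\sum_k\operatorname{Var}f_k(u_k)$. Indeed, if $c_{k\ell}$ are the coefficients of $f_k$ in the orthonormal Hermite basis, then the left side is $\sum_{\ell\ne0}\sum_{k,l}c_{k\ell}c_{l\ell}R_{kl}^{|\ell|}$, and (F1) applies.

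**(F5)** $|\psi(x+y)^2-\psi(x)^2-2\psi(x)y|\le y^2$, since $(\psi^2)'=2\psi$ and $\psi$ is 1-Lipschitz.

### Proof of Lemma 1

The function $\psi$ is odd, so its Hermite coefficients $c_\ell$ vanish for even $\ell$. Since $K(\rho)=\sum_\ell c_\ell^2\rho^\ell$, the expansion of $Q$ holds with

$$
w_k=\frac{c_{2k-1}^2\sum_{i,j}\sigma_{ij}^{2k}}{\Phi(1)} .
$$

Each inner sum lies in $[p,Mp]$, so $pK(1)\le\Phi(1)\le MpK(1)$. If $\tau=0$, then only $c_1$ is non-zero. If $\tau>0$, then integration by parts gives $c_3=2\tau\phi(\tau)/\sqrt6>0$, where $\phi$ is the standard normal density. The remaining claims follow from the expansion and (F1). ∎

We now present two lemmas about $G=S-\Sigma_0$. Let $T_i=\|\psi(\sqrt nG_i)\|^2/n$.

**Lemma 3.** *Let $\mathcal A$ be a non-random set of size $O(s)$. With high probability,*

1. $\|G\|_\infty\le C\sqrt{\log p/n}$;
2. $T_i\le m+\gamma(\kappa_i+t_0)+o(1)$ *for all $i$;*
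3. $T_i=m+\gamma\kappa_i+o(1)$ *for all $i\in\mathcal A$.*

**Proof.** *Step 1: Decomposition.* Fix $i$, and let $k$ range over the other indices. Write

$$
X_k=\Sigma_{ki}X_i+(1-\Sigma_{ki}^2)^{1/2}u_k .
$$

The vectors $u_k$ are independent of $X_i$, and they are as in (F4) with $R=\Lambda\Sigma'\Lambda$. Here $0\preceq\Sigma'\preceq\Sigma_{-i,-i}$ is the conditional covariance matrix, and $\Lambda=\operatorname{diag}\{(1-\Sigma_{ki}^2)^{-1/2}\}$. Since $|\Sigma_{ki}|\le1-1/M+o(1)$ and $\|\Sigma\|\le2M$, we have $\|\Lambda-I\|_F\le C$. Hence

$$
\|R\|\le C,\qquad \|R\|_F\le\|\Sigma\|_F+C\le(1+o(1))\|\Sigma_0\|_F.\tag{7}
$$

Let $r_k=\sqrt n\,\bar X_i^Tu_k/\|u_k\|$ and $\zeta_k=\|X_k\|-\sqrt n$. These variables are sub-Gaussian with bounded constants. So with high probability they are all $O(\sqrt{\log p})$, for all $i$ and $k$. We have

$$
\sqrt nS_{ki}=\sqrt n\,\Sigma_{ki}\frac{\|X_i\|}{\|X_k\|}+r_k\frac{\|X_k-\Sigma_{ki}X_i\|}{\|X_k\|}.
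$$

On the event just described, it follows that

$$
\sqrt nS_{ki}=\sqrt n\,\Sigma_{ki}+r_k+a_k,\qquad |a_k|\le2|\Sigma_{ki}|\,(|\zeta_i|+|\zeta_k|+|r_k|).\tag{8}
$$

Thus $\sqrt nG_{ki}=r_k+v_k+a_k$, where $v_k=\sqrt nD_{ki}=o(1)$. This proves claim 1.

*Step 2: Removing $a_k$.* Let

$$
J_i=\sum_k|D_{ki}|\,(|r_k|+1)(|\zeta_i|+|\zeta_k|+|r_k|).
$$

By (F5), (8), and $\sum_k|\sigma_{ki}|\le M$, dropping the terms $a_k$ changes $nT_i$ by at most $C\log p+4J_i$. Minkowski's inequality gives $(\mathbb EJ_i^\ell)^{1/\ell}\le C\ell\sqrt p\,\|D_i\|$ for $\ell\ge2$. Also, $\sum_i\|D_i\|^\ell\le M^\ell s$. Taking $\ell=2\log s$, we obtain

$$
\mathbb E\max_iJ_i\le\Big(\sum_i\mathbb EJ_i^\ell\Big)^{1/\ell}\le C\sqrt p\log s=o(n).
$$

*Step 3: Removing $v_k$.* By rotation invariance, the joint distribution of the $r_k$ can be computed from $r_k=\sqrt n\,u_{k1}/\|u_k\|$. Let $f_k=\psi(r_k+v_k)^2-\psi(r_k)^2$. The function $x\mapsto\mathbb E\psi(r+x)^2$ is even. Its second derivative is $2\mathbb P(|r+x|>\tau)$, which is $2\gamma+o(1)$ for $x=o(1)$. Hence $\mathbb E\sum_kf_k=n(\gamma+o(1))\kappa_i$.

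By (F5), $\operatorname{Var}f_k\le Cv_k^2$, so (F4) gives $\operatorname{Var}\sum_kf_k\le Cn\kappa_i$. These variances sum over $i$ to at most $Cns=o(n^2)$. By Chebyshev's inequality and Step 2, with high probability

$$
T_i=m+\gamma\kappa_i+\frac{\nu_i}{n}+o(1)\ \text{ for all } i,\qquad\text{where } \nu_i=\sum_k\psi(r_k)^2-nm .
$$

*Step 4: The null term.* Let $\tilde r_k=\sqrt n\,u_{k1}/\max(\|u_k\|,\sqrt n/2)$. This is a coordinate of twice the projection of $u_k$ onto a ball, so it is 2-Lipschitz in $u_k$. It differs from $r_k$ with probability at most $e^{-n/C}$. Therefore $\mathbb E\|\psi(\tilde r)\|^2=nm+o(1)$, and with high probability $\tilde r_k=r_k$ for all $i$ and $k$.

By (7), $\|\psi(\tilde r)\|$ is a $C$-Lipschitz function of a standard Gaussian vector. So (F2) gives

$$
\big|\,\|\psi(\tilde r)\|^2-nm\,\big|\le C(\sqrt{pz}+z)
$$

with probability at least $1-2e^{-z}$. Taking $z=2\log p$ proves claim 2 for $\tau>0$. A union bound over $\mathcal A$ gives $\max_{i\in\mathcal A}|\nu_i|=O_P(\sqrt{p\log s})=o_P(n)$, which proves claim 3.

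*Step 5: The constant for $\tau=0$.* We have $r_k^2\le y_ku_{k1}^2$, where $y_k=n/(\|u_k\|^2-u_{k1}^2)$. The vector $(y_k)$ is independent of $(u_{k1})$, and with high probability every $y_k$ is $1+o(1)$. The function $\min(y_k,4)$ is $(16/\sqrt n)$-Lipschitz in $u_k$, and its mean is at most $n/(n-3)$. By (F2), with high probability, for all $i$,

$$
\sum_ky_k\le\frac{(p-1)n}{n-3}+C\sqrt{\frac{p\log p}{n}}=p-1+o(n).
$$

Now condition on $(y_k)$, and apply (F3) to the vector $(\sqrt{y_k}\,u_{k1})$ with $z=\log p+\log\log p$. By (7) and a union bound, with high probability

$$
\max_i\nu_i\le(2+o(1))\|\Sigma_0\|_F\sqrt{\log p}+o(n).
$$

Since $t_0$ is bounded, claim 2 follows. ∎

**Lemma 4.** *With high probability, $\psi(\sqrt nG_i)^T\Sigma_0\,\psi(\sqrt nG_j)=\Phi(\sigma_{ij})+o(p)$ for all $i$ and $j$.*

**Proof.** Fix $i$ and $j$, possibly equal. Write $X=\Xi\Sigma^{1/2}$, where $\Xi$ has i.i.d. standard normal elements. Let $P$ be the orthogonal projection onto the span of columns $i$ and $j$ of $\Sigma^{1/2}$. With $\tilde\Xi$ an independent copy of $\Xi$, put

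$$
\Xi'=\Xi(I-P)+\tilde\Xi P,\qquad X'=\Xi'\Sigma_0^{1/2}.
$$

Then $X'$ has i.i.d. $N(0,\Sigma_0)$ rows and is independent of $(X_i,X_j)$. Moreover,

$$
X-X'=(\Xi-\tilde\Xi)P\Sigma^{1/2}+\Xi'A,\qquad A=\Sigma^{1/2}-\Sigma_0^{1/2}.
$$

Taking the inner product of $\Sigma^{1/2}A+A\Sigma_0^{1/2}=D$ with $A$ shows that $\|A\|_F\le\sqrt M\|D\|_F$. So the rows of $X-X'$ are i.i.d. centered Gaussian vectors with expected squared norm at most $Cs$. By (F3), $\|X-X'\|_F^2\le Cns=o(p)$ with probability at least $1-e^{-n}$.

Let $\xi_i=X'^T\bar X_i$ and $\xi_j=X'^T\bar X_j$. Given $(X_i,X_j)$, these are jointly Gaussian, each $N(0,\Sigma_0)$, with cross-covariance $S_{ij}\Sigma_0$. Their norms are at most $2\sqrt p$, except with exponentially small probability. Since

$$
\sqrt nG_i=\operatorname{diag}(\sqrt n/\|X_k\|)\,X^T\bar X_i-\sqrt n\,(\Sigma_0)_i ,
$$

we obtain $\|\sqrt nG_i-\xi_i\|=o(\sqrt p)$, and likewise for $j$.

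It therefore suffices to consider $\psi(\xi_i)^T\Sigma_0\psi(\xi_j)$, whose conditional mean is $\Phi(S_{ij})$. This quantity equals $(F_+^2-F_-^2)/4$, where $F_\pm=\|\Sigma_0^{1/2}\{\psi(\xi_i)\pm\psi(\xi_j)\}\|$. By (F2), it is within $C\sqrt{p\log p}$ of its conditional mean with probability at least $1-4p^{-3}$.

Finally, $|K'|\le\sum_\ell\ell c_\ell^2=\mathbb E\psi'(\xi)^2\le1$. Hence $|\Phi(S_{ij})-\Phi(\sigma_{ij})|\le Mp\|G\|_\infty=o(p)$. A union bound over $i$ and $j$ completes the proof. ∎

## Appendix B: The Limit of HGL

### Proof of Theorem 1

We begin with some notation. Let

$$
\theta=\frac np,\qquad \omega=\frac{\gamma n}{2\Phi(1)}\asymp\theta,\qquad L=M^2+1,\qquad \mathcal A=\{i:\kappa_i\ge\epsilon/2\}.
$$

Then $|\mathcal A|\le2s/\epsilon$, so $|\mathcal A|\theta\to0$. Let $\psi_n(x)=\psi(\sqrt nx)/\sqrt n$, which is soft-thresholding at $\lambda_2/2$.

We work on the event of Lemmas 3 and 4. On it, $\|G\|_\infty=o(\lambda_1)$ and $\|\psi_n(G_i)\|^2=T_i\le2/\theta$. The rest of the argument is deterministic and uniform in $t$.

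*Step 1: Optimality conditions.* Let $E=S-\Theta^{-1}$. A feasible pair $(Z,V)$ solves (1) if and only if both of the following hold:

- **(K1)** $E_{ii}=0$ for all $i$, and $-E_{ij}\in\lambda_1\partial|Z_{ij}|$ for $i\ne j$.
- **(K2)** For each $j$, we have $V_j=-\omega\eta_j\psi_n(E_j)$ for some $\eta_j\ge0$, and $\|\psi_n(E_j)\|\le\lambda_3/2$, with equality if $\eta_j>0$.

Condition (K2) restates $-2E_j\in\partial(\lambda_2\|V_j\|_1+\lambda_3\|V_j\|)$. The number $\eta_j$ in it is the hub score of node $j$.

*Step 2: Expansions.* Let $\mathcal K$ be the compact convex set of triples $(Y,V,\eta)$ such that:

- $Y$ is symmetric and supported on $\mathcal E$, with $\|Y\|_\infty\le2M\lambda_1$;
- $\|V\|_\infty\le\theta$ and $\|V\|_{\rm col}\le2\omega L/\sqrt\theta$;
- $\eta\in[0,L]^p$, and both $V_j$ and $\eta_j$ vanish for $j\notin\mathcal A$.

For such a triple, put $\Delta=V+V^T$, $\ W=(\Theta_0+Y)^{-1}$, and $\Theta=\Theta_0+Y+\Delta$. Since $\|Y\|_{\rm row}\le2M^2\lambda_1$, a Neumann series gives

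$$
\|W-\Sigma_0\|_{\rm row}=O(\lambda_1),\qquad \|W-\Sigma_0+\Sigma_0Y\Sigma_0\|_{\rm row}=O(\lambda_1^2).
$$

Each row of $V$ has at most $|\mathcal A|$ non-zero elements. Therefore

$$
\|V\|_{\rm row}=o(1),\qquad \|\Delta\|_\infty\le2\theta,\qquad \|\Delta\|_{\rm col}=O(\sqrt\theta),\qquad \|\Delta\|\le2\|V\|_F=o(1).
$$

Thus $\Theta\succeq I/(2M)$ for large $p$, and

$$
E=G+(\Sigma_0-W)+W\Delta W-(\Delta W)^T\Theta^{-1}(\Delta W).
$$

We have $\|\Delta W\|_{\rm col}\le\|\Delta\|_{\rm col}\|W\|_{\rm row}=O(\sqrt\theta)$. So the last term has elements $O(\theta)$ and column norms $o(\sqrt\theta)$. Similarly, $\|W\Delta W\|_\infty=O(\theta)$ and $\|W\Delta W-\Sigma_0\Delta\Sigma_0\|_{\rm col}=O(\lambda_1\sqrt\theta)$. This gives two expansions:

$$
E=\Sigma_0Y\Sigma_0+N,\qquad \|N\|_\infty\le\|G\|_\infty+O(\lambda_1^2+\theta)=o(\lambda_1),\tag{9}
$$

$$
E=G+\Sigma_0V\Sigma_0+R'+R'',\qquad \|R''\|_{\rm col}=o(\sqrt\theta).\tag{10}
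$$

In (10), $R'=\Sigma_0-W+\Sigma_0V^T\Sigma_0$ has absolute column sums $o(1)$. In particular, $\|E\|_\infty=O(\lambda_1)$ and $\|E-G\|_{\rm col}=o(1)$.

*Step 3: A fixed point.* We define a map $(Y,V,\eta)\mapsto(Y',V',\eta')$. Let $Y'$ minimize

$$
\tfrac12\operatorname{trace}(Y'\Sigma_0Y'\Sigma_0)+\operatorname{trace}(NY')+\lambda_1\sum_{i\ne j}|(\Theta_0+Y')_{ij}|
$$

over symmetric matrices supported on $\mathcal E$. This problem is strongly convex, so $Y'$ is continuous in $N$. Its optimality condition gives

$$
\|Y'\|_\infty\le\|(\Gamma_{\mathcal E\mathcal E})^{-1}\|_{\rm row}(\lambda_1+\|N\|_\infty)\le2M\lambda_1 .
$$

For $j\in\mathcal A$, let

$$
V_j'=-\omega\eta_j\psi_n(E_j),\qquad \eta_j'=\Pi_{[0,L]}\big(\eta_j+\|\psi_n(E_j)\|^2-\lambda_3^2/4\big),
$$

where $\Pi_{[0,L]}$ is projection onto $[0,L]$. For $j\notin\mathcal A$, set both to zero. Then $\|V'\|_\infty=O(\theta\lambda_1)$ and $\|V'\|_{\rm col}\le\omega L(\sqrt{2/\theta}+o(1))$. So for large $p$, this continuous map sends $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point $(Y,V,\eta)$. Put $Z=\Theta_0+Y$.

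*Step 4: Verifying (K1).* Since $Y'=Y$, (9) shows that (K1) holds on $\mathcal E$. In particular, $E$ and hence $V$ have zero diagonal. Off $\mathcal E$, (9) gives

$$
E_{\mathcal E^c}=\Gamma_{\mathcal E^c\mathcal E}(\Gamma_{\mathcal E\mathcal E})^{-1}(E-N)_{\mathcal E}+N_{\mathcal E^c}.
$$

These elements are at most $(1-\alpha)\lambda_1+o(\lambda_1)<\lambda_1$ in absolute value. So (K1) holds, strictly off $\mathcal E$.

*Step 5: Verifying (K2).* Apply (F5) to (10). The term $R'$ contributes $o(1)$ because $\|G\|_\infty=o(1)$. The term $R''$ contributes $o(1)$ because $\|\psi_n(G_i)\|\le\sqrt{2/\theta}$. Hence

$$
\|\psi_n(E_i)\|^2=T_i+2\sum_j\sigma_{ij}\,\psi_n(G_i)^T\Sigma_0V_j+o(1).
$$

At the fixed point, $\|V_j+\omega\eta_j\psi_n(G_j)\|=o(\theta)$. By Lemma 4,

$$
\psi_n(G_i)^T\Sigma_0V_j=-\omega\eta_j\Phi(\sigma_{ij})/n+o(1).
$$

Using $\sum_j|\sigma_{ij}|\le M$ and $2\omega\Phi(1)/n=\gamma$, we conclude that for all $i$,

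$$
\frac{\|\psi_n(E_i)\|^2-\lambda_3^2/4}{\gamma}=\frac{T_i-m}{\gamma}-t-(Q\eta)_i+o(1).\tag{11}
$$

For $i\notin\mathcal A$, Lemma 3 and $(Q\eta)_i\ge0$ show that (11) is at most $\epsilon/2+t_0-t+o(1)<0$. For these $i$, set $\tilde\kappa_i=\kappa_i$, which is less than $t$.

For $i\in\mathcal A$, Lemma 3 lets us write (11) as $\tilde\kappa_i-t-(Q\eta)_i$, where $\tilde\kappa_i=\kappa_i+o(1)$. If $\eta_i=L$, then this is negative, since $\kappa_i\le M^2$ and $(Q\eta)_i\ge\eta_i$. That would contradict $\eta_i'=\eta_i$. So $\eta_i<L$, and the fixed-point equation says that (11) is non-positive, with equality when $\eta_i>0$.

Thus (K2) holds, and $(Z,V)$ solves (1). We have also shown that

$$
\tilde\kappa_i-t-(Q\eta)_i\le0\ \text{ for all } i,\quad\text{with equality if }\eta_i>0.\tag{12}
$$

These are the optimality conditions of (3), so $\eta=\eta(\tilde\kappa,t)$.

*Step 6: Uniqueness.* By strict convexity of $-\log\det$, all solutions share the same $\Theta$, and hence the same $E$. The strict inequalities in Steps 4 and 5 force every solution to have $Z$ supported on $\mathcal E$, and $V_k=0$ for $k\notin\mathcal A$.

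Let $j\in\mathcal A$. If $\|\psi_n(E_j)\|<\lambda_3/2$, then $V_j=0$. Otherwise $\|\psi_n(E_j)\|^2\ge m\asymp1/\theta$. The indices $k$ with $k\in\mathcal A$ or $(k,j)\in\mathcal E$ contribute at most $(|\mathcal A|+M)\lambda_1^2=o(1/\theta)$ to this squared norm. So some other $k$ has $\psi_n(E_{kj})\ne0$. For this $k$, the equation $\Theta_{kj}=-\omega\eta_j\psi_n(E_{kj})$ determines $\eta_j$. Hence $V$ and $Z$ are unique. The bounds in (a) hold on all of $\mathcal K$. ∎

### Proof of Corollary 1

By (12), $\hat\eta$ has support $\mathcal H$ if and only if, with $\tilde\kappa$ in place of $\kappa$, the first minimum in $\mu(t)$ is positive and the second is non-negative. Both $\|(Q_{\mathcal H\mathcal H})^{-1}\|_{\rm row}$ and $\|Q\|_{\rm row}$ are bounded. So this replacement changes $\mu(t)$ by $O(\delta_p)$. ∎

## Appendix C: Networks With Hub Nodes

### Proof of Lemma 2

Let $u=\|U\|_\infty$ and $A=\operatorname{Cov}(x)$. Then

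$$
A-\Sigma_0=U\Sigma_0+(I+U)\Sigma_0U^T .
$$

Both terms have bounded Frobenius norm. The first has elements $O(u)$. The second has column norms $O(u)$, since $\|U^T\|_{\rm col}\le\sqrt h\,u$.

Hence $\Lambda=\operatorname{diag}(A)^{-1/2}$ satisfies $\|\Lambda-I\|=O(u)$ and $\|\Lambda-I\|_F=O(1)$. It follows that $\Sigma-A=\Lambda A\Lambda-A$ has operator norm $O(u)$ and bounded Frobenius norm. Altogether, $\|D\|_F=O(1)$, $\ \|D\|_\infty=O(u)$, and $\|D-U\Sigma_0\|_{\rm col}=O(u)$. ∎

### Proof of Corollary 2

By Theorem 1 and Lemma 2, $\tilde\kappa=Qg+e$ with $\|e\|_\infty\le\epsilon\le t$ for large $p$. Let $v=\hat\eta-g$. Since $g$ is feasible for (3), optimality of $\hat\eta$ gives $v^TQv\le(e-t\mathbf 1)^Tv$. Off $\mathcal H$, we have $v_i\ge0$ and $e_i-t\le0$. Therefore

$$
\|v\|^2/M\le2t\sum_{j\in\mathcal H}|v_j|\le2t\sqrt h\,\|v\| .\qquad∎
$$

### Proof of Proposition 1

Assumption 1 holds because $\Sigma_0$ is block diagonal. By Lemma 2, $\kappa=(1,1,4\rho^2,0,\dots,0)^T+o(1)$. The matrix $Q$ is the identity, except for $Q_{13}=Q_{23}\in[0,\rho^2]$ and their transposes.

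Suppose that $\hat\eta\ne0$ and $\hat\eta_3=0$. Then (12) gives $\hat\eta_i=(\tilde\kappa_i-t)_+$ for $i\ne3$, and so $t\le1+o(1)$. At node 3, (12) requires

$$
4\rho^2\le t+2\rho^2(1-t)_++o(1)\le1+o(1),
$$

which contradicts $\rho>1/2$. The second claim is Corollary 1 applied to the set $\{3\}$. ∎

### Proof of Proposition 2

We first show that $\|S^2-(p/n)S-\Sigma^2\|_\infty\to0$ in probability. Let $v=e_i\pm e_j$, where $e_i$ and $e_j$ are distinct standard basis vectors. Let $\varrho$ and $\hat\varrho$ be the vectors of population and sample correlations between $Xv$ and the columns of $X$.

We have $\|\varrho\|=O(1)$. Every $3\times3$ principal submatrix of $\Sigma$ has eigenvalues at least $1/M-o(1)$, so $\|\varrho\|_\infty$ is bounded away from one. We may therefore repeat Steps 1 and 4 of the proof of Lemma 3, with $Xv$ rescaled to unit variance in place of $X_i$. With high probability, for all such $v$,

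$$
\sqrt n\,\hat\varrho=\sqrt n\,\varrho+\tilde r+a,\qquad \|a\|=O(\sqrt{\log p}).
$$

Each $\tilde r_k$ has mean zero, so $\mathbb E\|\sqrt n\varrho+\tilde r\|^2=n\|\varrho\|^2+p+o(1)$. By (F2) with $z=3\log p$,

$$
\|\hat\varrho\|^2-p/n=\|\varrho\|^2+O(\sqrt{p\log p}/n).
$$

The same holds for $v=e_i$, after setting aside coordinate $i$, at which both correlations equal one.

With $A=\bar X\bar X^T-(p/n)I$, this reads

$$
\frac{(Xv)^TA(Xv)}{\|Xv\|^2}=\frac{v^T\Sigma^2v}{v^T\Sigma v}+o(1).
$$

Also, $\|Xv\|^2/n=v^T\Sigma v+o(1)$ for all these $v$, with high probability. Polarization gives $\|X^TAX/n-\Sigma^2\|_\infty=o(1)$. The claim follows because $S^2-(p/n)S=\bar X^TA\bar X$.

By Theorem 1, $\|\hat Z-\Theta_0\|_{\rm row}\to0$. By Lemma 2, $\|D\Theta_0-U\|_{\rm col}\to0$. Since $U_{ii}=0$,

$$
\hat g_i+1=\|(\Sigma\Theta_0)_i\|^2+o(1)=\|e_i+U_i\|^2+o(1)=1+g_i+o(1).\qquad∎
$$

## Appendix D: Networks With Random Hubs

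Let

$$
A=\{(\Theta_0)_{\mathcal N\mathcal N}\}^{-1}=(\Sigma_0)_{\mathcal N\mathcal N}-(\Sigma_0)_{\mathcal N\mathcal H}\{(\Sigma_0)_{\mathcal H\mathcal H}\}^{-1}(\Sigma_0)_{\mathcal H\mathcal N}.
$$

Then $A\preceq MI$, $\ A_{kk}\le1$, $\ \|A\|_{\rm row}=O(1)$, and $\|A\|_F=\|\Sigma_0\|_F+O(1)$. The distribution of $x_{\mathcal H}$ does not depend on $B$, and

$$
x_{\mathcal N}\mid x_{\mathcal H}\ \sim\ N\big((\Sigma_0)_{\mathcal N\mathcal H}\{(\Sigma_0)_{\mathcal H\mathcal H}\}^{-1}x_{\mathcal H}-ABx_{\mathcal H},\ A\big).\tag{13}
$$

The expected sum of $|\sigma_{jj'}|$ over distinct $j,j'\in\mathcal H$ is $O(1/p)$. We may therefore restrict attention to sets $\mathcal H$ with $\|(\Sigma_0)_{\mathcal H\mathcal H}-I\|_1\le p^{-1/2}$.

### Proof of Theorem 2(a)

Since $U_{\mathcal N\mathcal H}=-AB$, we have $\|U\|_\infty=O(b)$. Also, $nb^2\to0$ and $b^2\ge\beta/p$ imply that $n=o(p)$. For $j,j'\in\mathcal H$, the overlap $\Omega_{jj'}=B_j^TA^2B_{j'}$ has mean $1_{\{j=j'\}}\beta\|A\|_F^2/p$. Its variance is at most $C(p\,\mathbb EB_{kj}^4+1/p)=O(b^2)$. So $\Omega_{\mathcal H\mathcal H}=g^*I+o(1)$ with high probability.

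Section 4 applies along every sequence of such pairs $(\mathcal H,B)$. By (6), $\mu(t)\ge\min(g^*-t,\ t/M)-o(1)$. Corollary 1, with $\epsilon/(2M)$ in place of $\epsilon$, gives $\hat{\mathcal H}=\mathcal H$ on the stated interval. The interval is non-empty for small $\epsilon$ because $g^*-t_0\ge\beta\delta/(1+\delta)$. ∎

### Proof of Theorem 2(b)

An estimator can discard observations, so we may take $n=\lfloor(1-\delta)n^*\rfloor$. We allow it to use the unstandardized data. Let $P_0$ be their distribution when $B=0$, and $P_{\mathcal H}$ their distribution given $\mathcal H$. Let $P'_{\mathcal H}$ be the analogue of $P_{\mathcal H}$ in which the elements of $B$ are i.i.d. $N(0,\beta/p)$.

The hub columns $X_{\mathcal H}$ have the same distribution under all three measures. We condition on them, and may assume that $X_{\mathcal H}^TX_{\mathcal H}/n=I+o(1)$. By (13), the conditional model is a Gaussian linear model. It has a sufficient statistic

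$$
\hat B\sim N(\operatorname{vec}B,\ \mathcal I^{-1}),\qquad \mathcal I=X_{\mathcal H}^TX_{\mathcal H}\otimes A\preceq c^2I,\qquad c^2=2Mn .
$$

*Step 1: Reduction to Gaussian weights.* We match moments, as in Cai and Low (2011). The noise in $\hat B$ is the sum of a $N(0,c^{-2}I)$ vector and an independent Gaussian vector. Removing the second vector can only increase total variation distance. Once it is removed, the coordinates are independent.

So we compare $cB_{kj}+\xi$ with $N(0,1+v)$, where $v=c^2\beta/p$. Put $a=cb$, and note that $v\le a^2\to0$. Let $f$ and $f'$ be the densities of these two distributions with respect to $N(0,1)$. Their $\ell$th Hermite coefficients are $\mathbb E(cB_{kj})^\ell/\sqrt{\ell!}$ and $\mathbb E(\sqrt v\xi)^\ell/\sqrt{\ell!}$. These agree for $\ell\le3$. For $\ell\ge4$, they are at most $va^{\ell-2}$ and $v^{\ell/2}$ in absolute value. Since $f'\ge(1+v)^{-1/2}$, the chi-squared divergence is at most

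$$
2\sqrt{1+v}\,\sum_{\ell\ge4}\big(v^2a^{2\ell-4}+v^\ell\big)=O(v^2a^4).
$$

Summing over at most $hp$ coordinates, the Kullback–Leibler divergence is $O(pv^2a^4)=O(pb^4\log^2p)=o(1)$. By Pinsker's inequality, the total variation distance between $P_{\mathcal H}$ and $P'_{\mathcal H}$ tends to zero.

*Step 2: The likelihood ratio.* The vector $\mathcal I^{1/2}\hat B$ is $N(0,I)$ under $P_0$, and $N(0,I+J)$ under $P'_{\mathcal H}$, where $J=(\beta/p)\mathcal I$. Let $\chi_l$ be the eigenvalues of $J$. Under $P'_{\mathcal H}$,

$$
\log\frac{dP'_{\mathcal H}}{dP_0}=\frac12\sum_l\big\{\chi_l\xi_l^2-\log(1+\chi_l)\big\},
$$

with $\xi_l$ independent and standard normal. This has mean at most $\|J\|_F^2/4$ and variance $\|J\|_F^2/2$. Moreover,

$$
\tfrac14\|J\|_F^2=(1+o(1))\,\frac{h\beta^2n^2\|\Sigma_0\|_F^2}{4p^2}=(1+o(1))\,h(1-\delta)^2\log p .
$$

By Chebyshev's inequality, $dP'_{\mathcal H}/dP_0\le p^{h(1-\delta)}$ with high probability under $P'_{\mathcal H}$, uniformly over the sets $\mathcal H$ that we have retained. Therefore

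$$
\mathbb P(\tilde{\mathcal H}=\mathcal H)\le o(1)+\binom ph^{-1}p^{h(1-\delta)}\sum_{|H|=h}P_0(\tilde{\mathcal H}=H)=o(1)+O(p^{-h\delta}).\qquad∎
$$

### Proof of Theorem 2(c)

By (13), changing $B_{kj}$ by at most $2b$ gives a Kullback–Leibler divergence of at most $\tfrac n2(2b)^2A_{kk}\,\mathbb Ex_j^2\le2nb^2$. Pinsker's inequality gives the result. ∎

## References

K. Balasubramanian, K. Yu, and T. Zhang. High-dimensional joint sparsity random effects model for multi-task learning. arXiv:1309.6814, 2013.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

A. Hero and B. Rajaratnam. Hub discovery in partial correlation graphs. *IEEE Transactions on Information Theory*, 58, 2012.

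M. Kolar, J. Lafferty, and L. Wasserman. Union support recovery in multi-task learning. *Journal of Machine Learning Research*, 12, 2011.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 2000.

K. Lounici, M. Pontil, A. B. Tsybakov, and S. van de Geer. Taking advantage of sparsity in multi-task learning. arXiv:0903.1468, 2009.

A. McGillivray, A. Khalili, and D. A. Stephens. Estimating sparse networks with hubs. *Journal of Multivariate Analysis*, 179, 2020.

I. Narang, W. Perkins, and T. L. H. Wee. Optimal detection of planted stars via a random energy model. arXiv:2602.15585, 2026.

P. Pal and P. P. Vaidyanathan. Pushing the limits of sparse support recovery using correlation information. *IEEE Transactions on Signal Processing*, 63, 2015.

P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5, 2011.

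J. Á. Sánchez Gómez, W. Mo, J. Zhao, and Y. Liu. Hub detection in Gaussian graphical models. arXiv:2505.23707, 2025.

J. R. Schott. Testing for complete independence in high dimensions. *Biometrika*, 92, 2005.

K. M. Tan, P. London, K. Mohan, S.-I. Lee, M. Fazel, and D. Witten. Learning graphical models with hubs. *Journal of Machine Learning Research*, 15:3297–3331, 2014.

R. Tandon and P. Ravikumar. Learning graphs with a few hubs. *Proceedings of the 31st International Conference on Machine Learning*, 602–610, 2014.
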